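# Model updating of damped systems with no spill-over and positive definite coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a real symmetric or Hermitian quadratic system of order $n$ can be updated with no spill-over so that its mass, damping and stiffness matrices are all positive definite. For normalized updates, which keep the norming constants of the retained modes, we prove a necessary and sufficient condition. It allows arbitrary Jordan structures and, under a nondegeneracy assumption on the sensors, prescribed components of the new eigenvectors. If the original coefficients are positive definite and only $p$ eigenvalues are prescribed, the condition reduces to stability and two counting inequalities for the real targets. For almost every such real system with $p<n$ and $(n-p)(n-p-1)\ge 2n-2$, these conditions govern all no spill-over updates, normalized or not. In particular, nonreal eigenvalues of a system with positive definite coefficients can always be moved to any self-conjugate positions in the open left half-plane. The method also characterizes the stable receptances that have a minimal second-order model with positive definite mass and stiffness and semidefinite damping, and it gives a definiteness criterion for Hermitian and real palindromic systems.

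## 1. Introduction

This paper is concerned with updating the damped system

$$P(\lambda)=\lambda^2M+\lambda C+K,\qquad M=M^\star,\quad C=C^\star,\quad K=K^\star\in\mathbb K^{n\times n},\tag{1.1}$$

where $(\mathbb K,\star)$ is $(\mathbb R,T)$ or $(\mathbb C,H)$, and $M$ is always nonsingular. We call the system *passive* if $M$, $C$ and $K$ are positive definite.

Divide the spectrum into two disjoint self-conjugate parts: $p$ eigenvalues to be replaced and $2n-p$ to be retained. The receptance splits accordingly:

$$P(\lambda)^{-1}=Y_1(\lambda I-\Lambda_1)^{-1}\Gamma_1Y_1^\star+Y_2(\lambda I-\Lambda_2)^{-1}\Gamma_2Y_2^\star .\tag{1.2}$$

Here $(Y_j,\Lambda_j)$ holds the eigenpairs, and $\Gamma_j$ holds their norming constants and signs. An update has *no spill-over* if it keeps $(Y_2,\Lambda_2)$. We call it *normalized* if its receptance is obtained from (1.2) by replacing $(Y_1,\Lambda_1,\Gamma_1)$ with matrices $(\tilde Y_1,\tilde\Lambda_1,\tilde\Gamma_1)$ of the same kind. The positive definite model updating problem is the following.

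**Problem (PDMUP).** Let $P$, $(Y_1,\Lambda_1)$ and a new pair $(\tilde\Lambda_1,\tilde\Gamma_1)$ be given, together with a sensor matrix $B\in\mathbb K^{n\times m}$ and measurements $Z_1\in\mathbb K^{m\times p}$. Find $\tilde Y_1$ with $B^\star\tilde Y_1=Z_1$ that yields a passive normalized update.

The case $m=0$, in which no eigenvector component is prescribed, is eigenvalue embedding.

Updates that preserve symmetry and have no spill-over were constructed in [3, 5, 6], and incomplete measurements were treated in [10]. For palindromic systems, see Cai and Qian [2] and Zhao, Wang and Ma [15]. The latter paper, which is our starting point, obtains normalized updates from $\tilde Y_1=Y_1\Phi$ with $\Phi\tilde\Gamma_1\Phi^\star=\Gamma_1$. It does not decide whether $\Phi$ can be chosen to give definite coefficients.

Chu, Chu and Lin [4] gave solvability conditions for updates that keep the mass and stiffness matrices positive definite. Definiteness in inverse problems with complete spectral data was studied in [11, 13]. The model reduction method of [7] also guarantees definite mass and stiffness matrices. However, a model with indefinite damping generates energy in some motions. To our knowledge, it was not known which spectra can be embedded with no spill-over when all three coefficients must be positive definite.

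The contributions of this paper are as follows.

(1) The PDMUP is solved for arbitrary Jordan structures, provided that $m=0$ or $B^\star Y_1\Gamma_1Y_1^\star B$ is nonsingular (Theorem 4.2). The criterion does not use the retained eigenvectors.

(2) The spectra reached from a passive system by passive normalized updates are described by explicit inequalities (Theorem 4.3). Stability is the only restriction when the replaced eigenvalues are nonreal (Theorem 4.4). Theorem 4.5 gives conditions under which normalization loses no solutions.

(3) Stable receptances with a minimal model satisfying $M>0$, $C\ge0$, $K>0$ are characterized (Theorem 3.3). Dissipation at every frequency is not sufficient.

(4) For Hermitian and real palindromic systems that are positive definite at $\lambda=1$, we determine when a normalized update can keep this property (Theorem 4.6).

We use the following notation. The numbers of positive and negative eigenvalues of a Hermitian matrix $S$ are $\nu_+(S)$ and $\nu_-(S)$. The corresponding numbers for its form restricted to a subspace $\mathcal V$, complexified if necessary, are $\nu_\pm(S|\mathcal V)$. A matrix or list of numbers is *stable* if its eigenvalues or members have negative real parts. Finally,

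$$\mathcal S_J=\{\Gamma:\ \Gamma=\Gamma^\star\text{ nonsingular},\ J\Gamma=\Gamma J^\star\},\qquad G=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \Sigma=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

## 2. The spectral decomposition

For $X\in\mathbb K^{n\times2n}$ and $J\in\mathbb K^{2n\times 2n}$, put

$$X_L=\begin{bmatrix}X\\XJ\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}C&M\\M&0\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}0&I\\-M^{-1}K&-M^{-1}C\end{bmatrix}.$$

Then $\mathcal B\mathcal A=\operatorname{diag}(-K,M)$. The pair $(X,J)$ is *standard* if $X_L$ is nonsingular and $\mathcal AX_L=X_LJ$. We call $(X,J,\Gamma)$ a *triple* of $P$ if $\Gamma\in\mathcal S_J$ and $P(\lambda)^{-1}=X(\lambda I-J)^{-1}\Gamma X^\star$.

**Lemma 2.1** ([6, 9]). *The triples of $P$ are its standard pairs together with $\Gamma=(X_L^\star\mathcal BX_L)^{-1}$. They satisfy*

$$X\Gamma X^\star=0,\qquad XJ\Gamma X^\star=M^{-1},\qquad -XJ^2\Gamma X^\star=M^{-1}CM^{-1}.\tag{2.1}$$

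*Conversely, if $\Gamma\in\mathcal S_J$, $X\Gamma X^\star=0$ and $XJ\Gamma X^\star$ is nonsingular, then $(X,J,\Gamma)$ is a triple of a system (1.1).*

In (1.2), $X=[Y_1,Y_2]$ and $J=\operatorname{diag}(\Lambda_1,\Lambda_2)$. The equation $J\Gamma=\Gamma J^\star$ forces $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$, so

$$\Gamma_1^{-1}=Y_1^\star CY_1+Y_1^\star MY_1\Lambda_1+\Lambda_1^\star Y_1^\star MY_1.\tag{2.2}$$

The next lemma reduces the three definiteness conditions, and the nonsingularity condition, to one inequality. Its last step is the classical Kelvin–Tait–Chetaev energy argument; compare [11].

**Lemma 2.2.** *Let $J$ be stable, $\Gamma\in\mathcal S_J$, $\operatorname{rank}X=n$ and $X\Gamma X^\star=0$. Put $D=-XJ^2\Gamma X^\star$. Suppose that $D>0$, or that $D\ge0$ and $(X,J)$ is observable. Then $(X,J,\Gamma)$ is a triple of a system with $M>0$, $K>0$ and $C=MDM$.*

*Proof.* Put $N=XJ\Gamma X^\star=N^\star$ and let $Nu=0$. Since $\ker X=\operatorname{range}(\Gamma X^\star)$, there is $u'$ with $J\Gamma X^\star u=\Gamma X^\star u'$. Then $Du=-Nu'$, so $u^\star Du=0$. It follows that $Du=0$ and $Nu'=0$.

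If $D>0$, then $u=0$. In the other case, $\Gamma X^\star\ker N$ is a $J$-invariant subspace of $\ker X$, so it is zero by observability. Thus $N$ is nonsingular, and Lemma 2.1 gives a system with $C=MDM\geq0$.

Every solution of $M\ddot x+C\dot x+Kx=0$ decays exponentially. Differentiating its energy gives

$$\dot x(0)^\star M\dot x(0)+x(0)^\star Kx(0)=2\int_0^\infty\dot x^\star C\dot x\,d\tau\ge0 .$$

Hence $M,K\ge0$. Both are nonsingular, because $N$ and $J$ are. ∎

Conversely, a passive system is stable, since $x^\star P(\lambda)x$ has positive coefficients for $x\neq0$. So for $\Gamma\in\mathcal S_J$, *$(X,J,\Gamma)$ is a triple of a passive system if and only if*

$$J\text{ is stable},\qquad X\Gamma X^\star=0,\qquad X(-J^2\Gamma)X^\star>0.\tag{2.3}$$

**Lemma 2.3.** *Let $\Lambda$ be stable and $\Gamma\in\mathcal S_\Lambda$. Then $(tI-\Lambda^2)\Gamma$ is congruent to $-\Gamma$ if $t\le0$, and to $(\Lambda-sI)\Gamma$ if $t=s^2$ with $s<0$.*

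*Proof.* Let $f,g$ be real polynomials such that $g(\Lambda)$ has no eigenvalue in $(-\infty,0]$. The principal square root $S$ of $g(\Lambda)$ is a real polynomial in $\Lambda$, so $g(\Lambda)f(\Lambda)\Gamma=Sf(\Lambda)\Gamma S^\star$. Take $(f,g)=(-1,\lambda^2-t)$ in the first case and $(f,g)=(\lambda-s,-s-\lambda)$ in the second. ∎

For a self-conjugate list of $p$ numbers, let $\rho$ be the number of its real members. Let $\ell(s)$ and $r(s)$ count the real members smaller and larger than $s$, respectively. All counts include multiplicities.

**Lemma 2.4.** *Let $p_++p_-=p$. If $\Lambda$ has the list as its spectrum and $\Gamma\in\mathcal S_\Lambda$ has inertia $(p_+,p_-)$, then*

$$\nu_+\big((\Lambda-sI)\Gamma\big)\le\min\{p_++\ell(s),\ p_-+r(s)\},\qquad s\in\mathbb R.\tag{2.4}$$

*If $\rho\ge|p_+-p_-|$, there is such a pair of real matrices with equality for every $s$.*

*Proof.* The left side equals $p_+$ near $-\infty$ and $p_-$ near $+\infty$. It changes only across real eigenvalues, each time by at most the multiplicity. At an eigenvalue it does not exceed either one-sided limit. This proves (2.4).

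For equality, represent each pair $\alpha\pm{\rm i}\beta$ by the block $(\Lambda,\Gamma)=(\alpha I+\beta\Sigma,G)$. It contributes $1$ for every $s$. Put $u=(\rho+p_--p_+)/2$ and $v=\rho-u$. Represent the $u$ smallest real members $\mu$ by $(\mu,-1)$ and the others by $(\mu,1)$. The inertia is then $(p_+,p_-)$.

After subtracting $(p-\rho)/2$, the two sides of (2.4) become

$$\min\{\ell,u\}+\min\{r,v\}\qquad\text{and}\qquad\min\{v+\ell,u+r\}.$$

They agree unless $\ell<u$ and $r<v$. This happens only at a value $s=\mu$ that has received both signs, and the deficit there is $\min\{u-\ell,v-r\}$. Replace that many pairs $(\mu,-1),(\mu,1)$ by $\left(\left[\begin{smallmatrix}\mu&1\\0&\mu\end{smallmatrix}\right],G\right)$. Each replacement raises the left side by one at $s=\mu$ and changes nothing elsewhere. ∎

## 3. Neutral subspaces on which a second form is positive

In this section $\Gamma$ is nonsingular with $\Gamma^\star=\delta\Gamma$, $\delta=\pm1$, and $H=H^\star$. Put $\hat\Gamma=\Gamma$ if $\delta=1$ and $\hat\Gamma={\rm i}\Gamma$ if $\delta=-1$. The case $\delta=-1$ is needed only for palindromic systems.

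Orthogonal complements refer to the form $y^\star\Gamma x$. A subspace $\mathcal V$ is *neutral* if $\mathcal V\subseteq\mathcal V^\perp$, and *positive* if $H$ is positive definite on it. By (2.3), we must find neutral positive subspaces of half the full dimension.

### 3.1. The extension theorem

For $d=1$ the following lemma is a form of Finsler's lemma [8]. Over $\mathbb C$ it can also be derived from the theorem of Li and Sze on higher rank numerical ranges [14]. Our proof pairs eigenvalues of opposite sign, as is done for inverse problems in [13].

**Lemma 3.1.** *Let $\Gamma$ and $H$ have order $2d$. If $\nu_+(H+t\hat\Gamma)\ge d$ for all real $t$, then $\mathbb K^{2d}$ has a neutral positive subspace of dimension $d$.*

*Proof.* Letting $t\to\pm\infty$ shows that $\hat\Gamma$ has inertia $(d,d)$. The $d$th largest eigenvalue of $H+t\hat\Gamma$ is positive and continuous, and it tends to $+\infty$ as $|t|\to\infty$. It therefore exceeds some $\eta>0$ for all $t$.

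Every $H'$ with $H-\eta I<H'<H$ satisfies the hypothesis, and a subspace that is positive for $H'$ is positive for $H$. These $H'$ form an open set, so we may assume that the pencil has simple eigenvalues. We use its canonical form under congruence [12].

*Case 1: $\delta=1$ or $\mathbb K=\mathbb C$.* The pair $(\hat\Gamma,H)$ is a direct sum of blocks

$$(1,a_j),\qquad(-1,-b_j),\qquad\left(G,\begin{bmatrix}\beta&\alpha\\\alpha&-\beta\end{bmatrix}\right)\ \text{ with }\beta>0 .$$

A block of the third kind contributes one positive eigenvalue for every $t$. Its first coordinate vector is neutral and positive.

The first two kinds occur equally often, say with $a_1<\dots<a_h$ and $b_1<\dots<b_h$. At $t=-a_j$ the hypothesis reads $h-j+\#\{i:b_i<a_j\}\ge h$. Hence $b_j<a_j$, and the sum of the two corresponding coordinate vectors is neutral and positive. Altogether we obtain $d$ vectors that are mutually orthogonal for both forms.

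*Case 2: $\delta=-1$ and $\mathbb K=\mathbb R$.* The blocks of $(\Gamma,H)$ are

$$(\Sigma,a_jI_2),\qquad(-\Sigma,-b_jI_2),\qquad\left(\begin{bmatrix}0&I\\-I&0\end{bmatrix},\begin{bmatrix}0&N\\N^T&0\end{bmatrix}\right),$$

where $a_j,b_j>0$, and $N=\alpha$ or $N=\alpha I_2+\beta\Sigma$ with $\alpha>0$. A block of the third kind contributes half its order to $\nu_+$. Its vectors $(x,x)$ form a neutral positive subspace.

For $t>0$, the hypothesis becomes $\#\{j:a_j>t\}\ge\#\{j:b_j\ge t\}$. When both lists are ordered decreasingly, each $b_j$ thus has a partner $a_j>b_j$. In the sum of these two blocks take the vectors $(x,x)$, $x\in\mathbb R^2$. In each unpaired block take any line. The sum of the chosen subspaces is as required. ∎

**Theorem 3.2.** *Let $\Gamma$ and $H$ have order $2n$. A subspace $\mathcal Z$ is contained in a neutral positive subspace of dimension $n$ if and only if $\mathcal Z$ is neutral and positive and*

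$$\nu_+\big(H+t\hat\Gamma\,\big|\,\mathcal Z^\perp\big)\ge n\qquad\text{for all }t\in\mathbb R .$$

*Proof.* (Necessity) Such a subspace lies in $\mathcal Z^\perp$, and on it the form of $H+t\hat\Gamma$ equals that of $H$.

(Sufficiency) Let $q=\dim\mathcal Z$. Write $\mathcal Z^\perp=\mathcal Z\oplus\mathcal V$, where $\mathcal V$ is $H$-orthogonal to $\mathcal Z$. This sum is orthogonal for both forms. The space $\mathcal V$ has dimension $2(n-q)$, the form $\Gamma$ is nondegenerate on it, and $\nu_+(H+t\hat\Gamma|\mathcal V)\ge n-q$. Apply Lemma 3.1 to $\mathcal V$ and add $\mathcal Z$ to the resulting subspace. ∎

### 3.2. Systems with a prescribed receptance

We first apply Theorem 3.2 when all modes are measured at $q$ sensors and no eigenvectors have to be retained. The data are

$$R(\lambda)=Z(\lambda I-J)^{-1}\Gamma Z^\star,\qquad\Gamma\in\mathcal S_J,\qquad(Z,J)\text{ observable}.$$

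Every strictly proper self-adjoint rational matrix has a minimal realization of this form. Put

$$F(t)=Z(J^2-tI)^{-1}\Gamma Z^\star,\qquad\text{so that}\qquad F(\lambda^2)=\frac{R(-\lambda)-R(\lambda)}{2\lambda}.$$

**Theorem 3.3.** *Let $J$ be stable of order $2n$, and let $Z\in\mathbb K^{q\times 2n}$ have rank $q$. Then $R=B^\star P^{-1}B$ for some $B$ and some system of order $n$ with $M>0$, $C\ge0$, $K>0$ if and only if*

1. *$Z\Gamma Z^\star=0$;*
2. *$F(t)\ge0$ for all $t\le0$;*
3. *$\nu_-(F(s^2))\le\nu_+((J-sI)\Gamma)-n$ for every $s<0$ that is not an eigenvalue of $J$.*

*If $J$ has no real eigenvalue, conditions 2 and 3 say that $F(t)\ge0$ for all real $t$.*

*Proof.* Put $\mathcal Z=\operatorname{range}Z^\star$, $H=-J^2\Gamma$ and $S_t=H+t\Gamma$. When $S_t$ is nonsingular, compute the inertia of $\left[\begin{smallmatrix}S_t&\Gamma Z^\star\\Z\Gamma&0\end{smallmatrix}\right]$ in two ways: by restriction to $\ker(Z\Gamma)=\mathcal Z^\perp$, and by a Schur complement. This gives

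$$q+\nu_-(S_t|\mathcal Z^\perp)=\nu_-(S_t)+\nu_-(F(t)).$$

Suppose that $\Gamma$ has inertia $(n,n)$. By this identity and Lemma 2.3, conditions 2 and 3 are equivalent to

$$\nu_-(S_t|\mathcal Z^\perp)\le n-q\qquad\text{for all real }t.\tag{3.1}$$

The finitely many $t$ with $S_t$ singular are included by lower semicontinuity of $\nu_-$.

(Necessity) A triple $(X',J',\Gamma')$ of $P$ gives a second minimal realization of $R$. After a similarity we have $J'=J$, $B^\star X'=Z$ and $\Gamma'Z^\star=\Gamma Z^\star$. Then $\Gamma'$ and $\Gamma$ agree on the columns of all $(J^\star)^jZ^\star$, so they are equal.

By (2.1), $\operatorname{range}X'^\star$ is a neutral subspace of dimension $n$ that contains $\mathcal Z$, and $H\ge0$ on it. This gives condition 1 and the inertia $(n,n)$. Since $\dim\mathcal Z^\perp=2n-q$, it also gives (3.1).

(Sufficiency) Condition 3 for $s\to-\infty$ and $s\to0$ gives $\nu_\pm(\Gamma)\ge n$. Hence (3.1) holds. Moreover $ZHZ^\star=\lim_{t\to-\infty}t^2F(t)\ge0$.

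Theorem 3.2 therefore applies to $H+\eta I$ for every $\eta>0$. Let $\eta\to0$ and use compactness of the Grassmannian. We obtain a neutral subspace $\operatorname{range}X^\star\supseteq\mathcal Z$ of dimension $n$ with $XHX^\star\ge0$. Then $Z=B^\star X$ for some $B$, so $(X,J)$ is observable, and Lemma 2.2 supplies the system.

Finally, if $J$ has no real eigenvalue, then $(J-sI)\Gamma$ has constant inertia on $\mathbb R$. Letting $s\to\pm\infty$ shows that this inertia is $(n,n)$. ∎

Condition 2 expresses dissipation at every frequency. Example 5.3 shows that condition 3 is a further restriction.

## 4. Solvability of the PDMUP

Let the columns of $U$ form a basis of $\ker Y_1^\star$. Throughout this section we assume that

$$m=0\qquad\text{or}\qquad B^\star Y_1\Gamma_1Y_1^\star B\ \text{ is nonsingular}.\tag{4.1}$$

If $Y_1$ has full column rank, (4.1) holds for almost every $B$ with $m\le p$. In that case the first identity in (2.1) forces $\tilde Y_1=Y_1\Phi$, so $p$ sensors already determine $\tilde Y_1$. Put

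$$\mathcal N=\ker\big[\,Z_1\tilde\Gamma_1,\ -B^\star Y_1\Gamma_1Y_1^\star\,\big]\subseteq\mathbb K^p\oplus\mathbb K^n .$$

### 4.1. The general case

**Lemma 4.1.** *Let $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$ and $\tilde\Gamma=\operatorname{diag}(\tilde\Gamma_1,\Gamma_2)$ be nonsingular of order $2n$, with $\Gamma^\star=\delta\Gamma$ and $\tilde\Gamma^\star=\delta\tilde\Gamma$. Let $X=[Y_1,Y_2]$ have rank $n$ and satisfy $X\Gamma X^\star=0$ and (4.1). Let $H=\operatorname{diag}(H_1,H_2)$ be self-adjoint, and put $W(t)=Y_2(H_2+t\sqrt\delta\,\Gamma_2)Y_2^\star$, where $\sqrt{-1}={\rm i}$. There is $\tilde X=[\tilde Y_1,Y_2]$ with*

$$B^\star\tilde Y_1=Z_1,\qquad\tilde X\tilde\Gamma\tilde X^\star=0,\qquad\tilde XH\tilde X^\star>0$$

*if and only if*

(a) $Z_1\tilde\Gamma_1Z_1^\star=B^\star Y_1\Gamma_1Y_1^\star B$;

(b) $[U,B]^\star W(0)[U,B]+\operatorname{diag}(0,Z_1H_1Z_1^\star)>0$;

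(c) $\nu_+\big(\operatorname{diag}(H_1+t\sqrt\delta\,\tilde\Gamma_1,\,W(t))\,\big|\,\mathcal N\big)\ge n$ *for all real $t$.*

*Proof.* Put $\mathcal R=\operatorname{range}Y_2^\star$. Since $\ker(X\Gamma)=\operatorname{range}X^\star$, we have $Y_2\Gamma_2v=0$ exactly when $(0,v)\in\operatorname{range}X^\star$. Thus $\mathcal R$ and $\operatorname{range}(Y_2^\star U)$ are $\Gamma_2$-orthogonal complements of each other. Define

$$Z=\begin{bmatrix}0&U^\star Y_2\\Z_1&B^\star Y_2\end{bmatrix},\qquad\mathcal Z=\operatorname{range}Z^\star,$$

and take orthogonal complements with respect to $\tilde\Gamma$.

Using $Y_2\Gamma_2Y_2^\star=-Y_1\Gamma_1Y_1^\star$, we see that (a) means $Z\tilde\Gamma Z^\star=0$ and (b) means $ZHZ^\star>0$. Also, $\mathcal Z^\perp$ is the image of $\mathcal N$ under $(x,y)\mapsto(x,Y_2^\star y)$. Hence (c) is the inequality of Theorem 3.2.

(Necessity) The subspace $\mathcal L=\operatorname{range}\tilde X^\star$ is positive and equals $\mathcal L^\perp$. It contains the columns of $\tilde X^\star B$. It also contains the vectors $(0,Y_2^\star Ua)$, because they are orthogonal to $\mathcal L$. Hence $\mathcal Z\subseteq\mathcal L$, which gives (a).

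By (a) and (4.1), $Z_1$ has full row rank. So does $U^\star X=[0,U^\star Y_2]$, and therefore so does $Z$. Now (b) and (c) follow from Theorem 3.2.

(Sufficiency) Let $\Pi$ be the projection onto the last $2n-p$ coordinates. By Theorem 3.2, there are neutral positive subspaces $\mathcal L\supseteq\mathcal Z$ of dimension $n$. Each lies in $\mathcal Z^\perp$, so $\Pi\mathcal L\subseteq\mathcal R$. Choose one for which $\dim\Pi\mathcal L$ is largest. We claim that $\Pi\mathcal L=\mathcal R$.

Suppose not. Since $\dim\mathcal R\le n$, there is $0\ne v=(v_1,0)\in\mathcal L$, and $Z_1\tilde\Gamma_1v_1=0$. By (a) and (4.1), $\tilde\Gamma_1$ is nondegenerate on $\ker(Z_1\tilde\Gamma_1)$. So there is $w=(w_1,0)\in\mathcal Z^\perp$ with $w^\star\tilde\Gamma v=1$.

Take $u_2\in\mathcal R\setminus\Pi\mathcal L$. By (4.1), we can subtract an element of $\operatorname{range}(Y_2^\star B)\subseteq\Pi\mathcal L$ to arrange that $B^\star Y_2\Gamma_2u_2=0$. Then $u=(0,u_2)\in\mathcal Z^\perp$. The matrix

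$$\Xi=(uw^\star-\delta\,wu^\star)\tilde\Gamma$$

satisfies $\tilde\Gamma\Xi+\Xi^\star\tilde\Gamma=0$, $\Xi\mathcal Z=0$ and $\Xi v=u$. For small real $\tau\neq0$, the subspace $e^{\tau\Xi}\mathcal L$ is therefore neutral and positive, and it contains $\mathcal Z$. Since $\tau^{-1}\Pi e^{\tau\Xi}v\to u_2\notin\Pi\mathcal L$, its projection has larger dimension than $\Pi\mathcal L$. This contradiction proves the claim.

Next, $Y_2^\star[U,B]$ has full column rank. Indeed, suppose $Y_2^\star(Ua+Bc)=0$. Multiplying by $B^\star Y_2\Gamma_2$ and using (4.1) gives $c=0$. Then $X^\star Ua=0$, so $a=0$.

Choose a complement of $\ker Y_2^\star$ that contains $\operatorname{range}[U,B]$. On it, define a linear map $\tilde X^\star$ into $\mathcal L$ with $\Pi\tilde X^\star=Y_2^\star$ and $\tilde X^\star[U,B]=Z^\star$. On $\ker Y_2^\star$, let $\tilde X^\star$ be an isomorphism onto $\mathcal L\cap\ker\Pi$, which has the same dimension. Then $\tilde X^\star$ maps $\mathbb K^n$ isomorphically onto $\mathcal L$, and $\tilde X$ has the required properties. ∎

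For the system (1.1), take $H_2=-\Lambda_2^2\Gamma_2$. By (2.1), the retained modes can be eliminated from $W$:

$$W(t)=Y_2(tI-\Lambda_2^2)\Gamma_2Y_2^\star=M^{-1}CM^{-1}+Y_1(\Lambda_1^2-tI)\Gamma_1Y_1^\star .\tag{4.2}$$

**Theorem 4.2.** *Let $\tilde\Gamma_1\in\mathcal S_{\tilde\Lambda_1}$ and assume (4.1). The PDMUP is solvable if and only if $\tilde\Lambda_1$ and $\Lambda_2$ are stable and*

$$Z_1\tilde\Gamma_1Z_1^\star=B^\star Y_1\Gamma_1Y_1^\star B,$$

$$[U,B]^\star W(0)[U,B]>\operatorname{diag}\big(0,\ Z_1\tilde\Lambda_1^2\tilde\Gamma_1Z_1^\star\big),$$

$$\nu_+\Big(\operatorname{diag}\big((tI-\tilde\Lambda_1^2)\tilde\Gamma_1,\ W(t)\big)\,\Big|\,\mathcal N\Big)\ge n\qquad\text{for all }t\in\mathbb R.$$

*If $P$ is passive and $m=0$, it is solvable if and only if $\tilde\Lambda_1$ is stable and*

$$\nu_+\big((tI-\tilde\Lambda_1^2)\tilde\Gamma_1\big)+\nu_+(W(t))\ge n\qquad\text{for all }t\in\mathbb R.\tag{4.3}$$

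*Proof.* Apply (2.3) to $[\tilde Y_1,Y_2]$, $\operatorname{diag}(\tilde\Lambda_1,\Lambda_2)$ and $\operatorname{diag}(\tilde\Gamma_1,\Gamma_2)$. Then use Lemma 4.1 with $\delta=1$ and $H_1=-\tilde\Lambda_1^2\tilde\Gamma_1$. If $P$ is passive, then $\Lambda_2$ is stable and $U^\star W(0)U=U^\star M^{-1}CM^{-1}U>0$. This gives the last assertion. ∎

The original system need not be passive in the first assertion. Thus the theorem also decides whether a nonpassive model can be repaired by a normalized update with given data. The test is finite, because the inertia of a Hermitian pencil changes at only finitely many points.

### 4.2. Solutions with prescribed eigenvalues

We now prescribe only a self-conjugate list of $p$ eigenvalues, with counting functions $\ell$ and $r$. Their Jordan structure and signs are left free. Let $(p_+,p_-)$ be the inertia of $\Gamma_1$, and put

$$b(s)=n-\nu_+(W(s^2)),\qquad s<0.$$

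**Theorem 4.3.** *Let $P$ be passive. The eigenvalues of $\Lambda_1$ can be replaced by the list through a passive normalized update if and only if the list is stable and*

$$\ell(s)\ge b(s)-p_+,\qquad r(s)\ge b(s)-p_-\qquad\text{for all }s<0.\tag{4.4}$$

*Proof.* (Necessity) The parameter matrix of every triple has inertia $(n,n)$, so $\tilde\Gamma_1$ has inertia $(p_+,p_-)$. By (4.3) and Lemma 2.3, $\nu_+((\tilde\Lambda_1-sI)\tilde\Gamma_1)\ge b(s)$. Now (2.4) gives (4.4).

(Sufficiency) By (4.2), $\nu_+(W(s^2))\le\nu_+((s^2I-\Lambda_2^2)\Gamma_2)$. The right side equals $n-p_+$ for large $|s|$. By Lemma 2.3 and continuity, it equals $n-p_-$ for small $|s|$. Hence (4.4) implies $\rho\ge|p_+-p_-|$.

Choose $(\tilde\Lambda_1,\tilde\Gamma_1)$ with equality in (2.4). For $t>0$, (4.3) follows from (4.4) and Lemma 2.3. For $t\le0$, the first term in (4.3) equals $p_-$, as it does for $(\Lambda_1,\Gamma_1)$. The inequality therefore holds, because $P$ is a passive normalized update of itself. ∎

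When the replaced eigenvalues are nonreal, more is true. Semidefinite damping is allowed, and one matrix $\Phi$ works for all systems with the same $(\Lambda_1,\Gamma_1)$.

**Theorem 4.4.** *Let $M>0$, $C\ge0$, $K>0$, and let $\Lambda_1$ be stable with no real eigenvalue. Every stable self-conjugate list of $p$ numbers is embedded by a normalized update $\tilde Y_1=Y_1\Phi$ with*

$$0<\tilde M\le M,\qquad0<\tilde K\le K,\qquad\tilde M^{-1}\tilde C\tilde M^{-1}\ge M^{-1}CM^{-1}.$$

*In particular, $\tilde C\ge0$, and $\tilde C>0$ if $C>0$. The matrix $\Phi$ depends only on $(\Lambda_1,\Gamma_1)$ and the list.*

*Proof.* The matrix $(\Lambda_1^2-tI)\Gamma_1$ is nonsingular for all real $t$. Letting $t\to\pm\infty$ shows that it has inertia $(p/2,p/2)$. Choose $(\tilde\Lambda_1,\tilde\Gamma_1)$ with equality in (2.4) for $p_\pm=p/2$. By Lemma 2.3, $\nu_+((tI-\tilde\Lambda_1^2)\tilde\Gamma_1)\ge p/2$ for all real $t$.

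Apply Lemma 4.1 in order $p$, with $m=0$ and

$$X=[I_p,I_p],\qquad\Gamma=\operatorname{diag}(\Gamma_1,-\Gamma_1),\qquad H=\operatorname{diag}(-\tilde\Lambda_1^2\tilde\Gamma_1,\ \Lambda_1^2\Gamma_1).$$

By (2.3), it yields $\Phi$ and a passive system $P_0=\lambda^2M_0+\lambda C_0+K_0$ of order $p$ such that

$$P_0(\lambda)^{-1}=\Phi(\lambda I-\tilde\Lambda_1)^{-1}\tilde\Gamma_1\Phi^\star-(\lambda I-\Lambda_1)^{-1}\Gamma_1 .$$

With $\tilde Y_1=Y_1\Phi$, the new receptance is $P^{-1}+Y_1P_0^{-1}Y_1^\star$. It is $O(\lambda^{-2})$ with a positive definite coefficient of $\lambda^{-2}$, so Lemma 2.1 gives a system $\tilde P$. Expanding at infinity and evaluating at zero, we find

$$\tilde M^{-1}=M^{-1}+Y_1M_0^{-1}Y_1^\star,\qquad\tilde K^{-1}=K^{-1}+Y_1K_0^{-1}Y_1^\star,$$

$$\tilde M^{-1}\tilde C\tilde M^{-1}=M^{-1}CM^{-1}+Y_1M_0^{-1}C_0M_0^{-1}Y_1^\star .$$

The assertions follow. ∎

Suppose that $P$ is passive and $Y_1$ has full column rank, and put $E=(Y_1^\star MC^{-1}MY_1)^{-1}$. For every self-adjoint $\Delta$, the matrix $M^{-1}CM^{-1}+Y_1\Delta Y_1^\star$ is congruent to $\operatorname{diag}(E+\Delta,I_{n-p})$. Thus $b(s)$ counts the nonpositive eigenvalues of the $p\times p$ matrix $E+(\Lambda_1^2-s^2I)\Gamma_1$. The construction then takes the following form.

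**Algorithm 1.** Passive eigenvalue embedding.

*Input:* a passive system, $(Y_1,\Lambda_1)$ with $\operatorname{rank}Y_1=p$, and a stable self-conjugate list.

*Output:* a passive normalized update, if one exists.

1. Compute $E$, and compute $\Gamma_1$ from (2.2). Stop if (4.4) fails.
2. Form $(\tilde\Lambda_1,\tilde\Gamma_1)$ as in Lemma 2.4.
3. Apply Lemma 3.1 to $\operatorname{diag}(\tilde\Gamma_1,-\Gamma_1)$ and $\operatorname{diag}(-\tilde\Lambda_1^2\tilde\Gamma_1,\,E+\Lambda_1^2\Gamma_1)$.
4. Perturb the resulting subspace as in Lemma 4.1, if necessary, and write it as $\operatorname{range}[\Phi,I]^\star$.
5. With $\Delta_j=Y_1(\Phi\tilde\Lambda_1^j\tilde\Gamma_1\Phi^\star-\Lambda_1^j\Gamma_1)Y_1^\star$, return

$$\tilde M=(M^{-1}+\Delta_1)^{-1},\qquad\tilde C=\tilde M(M^{-1}CM^{-1}-\Delta_2)\tilde M,\qquad\tilde K=(K^{-1}-\Delta_{-1})^{-1}.$$

### 4.3. Updates that are not assumed to be normalized

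The necessary conditions above concern normalized updates. We now show when these exhaust all solutions up to scaling. The numerical bound in part (2) coincides with the threshold of Cai, Kuo, Lin and Xu [1] for the inverse problem with generic eigendata.

**Theorem 4.5.** *Let $M>0$ and $1\le p<n$.*

(1) *Suppose that the only self-adjoint solutions of*

$$\Lambda_2\Theta=\Theta\Lambda_2^\star,\qquad U^\star Y_2\Theta Y_2^\star U=0\tag{4.5}$$

*are the multiples of $\Gamma_2$. Then every no spill-over update with $\tilde M>0$ is a positive multiple of a normalized update.*

(2) *Let $\mathbb K=\mathbb R$ and $(n-p)(n-p-1)\ge2n-2$. Outside a proper algebraic set of systems, the hypothesis of* (1) *holds for every self-conjugate choice of $p$ eigenvalues.*

*Proof.* (1) Let $\tilde{\mathcal A},\tilde{\mathcal B}$ belong to the update. Put $V=\left[\begin{smallmatrix}Y_2\\Y_2\Lambda_2\end{smallmatrix}\right]$ and $\Theta=\Gamma_2V^\star\tilde{\mathcal B}V\Gamma_2$. Since $\tilde{\mathcal A}V=V\Lambda_2$, and by (2.1),

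$$\Theta\Lambda_2^\star=\Gamma_2V^\star\operatorname{diag}(-\tilde K,\tilde M)V\Gamma_2,\qquad V\Gamma_2Y_2^\star U=\begin{bmatrix}0\\M^{-1}U\end{bmatrix}.$$

These identities imply (4.5), so $\Theta=c\Gamma_2$. They also give

$$c\,U^\star M^{-1}U=U^\star Y_2\Theta\Lambda_2^\star Y_2^\star U=U^\star M^{-1}\tilde MM^{-1}U,$$

so $c>0$.

Divide the update by $c$. Then $V^\star\tilde{\mathcal B}V=\Gamma_2^{-1}$ is nonsingular. The $\tilde{\mathcal B}$-orthogonal complement of $\operatorname{range}V$ is thus a complementary $\tilde{\mathcal A}$-invariant subspace. A basis of it supplies $(\tilde Y_1,\tilde\Lambda_1,\tilde\Gamma_1)$.

(2) Consider complex symmetric systems with simple eigenvalues. Scale their eigenvectors $x_j$ so that $P(\lambda)^{-1}=X(\lambda I-J)^{-1}X^T$ with $J$ diagonal. These systems are then parametrized, finite-to-one, by a Zariski open set of pairs $(X,J)$, where $X$ lies in

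$$\mathcal X=\{X\in\mathbb C^{n\times2n}:\ \operatorname{rank}X=n,\ XX^T=0\}.$$

In these coordinates $\Theta$ is diagonal. Put $k=2n-p$ and $d=n-p$. The hypothesis of (1) holds if $\operatorname{rank}Y_1=p$ and the $k$ matrices $(U^Tx_j)(U^Tx_j)^T$, $j>p$, span a space of dimension $k-1$.

This condition is Zariski open on $\mathcal X$. The variety $\mathcal X$ has two irreducible components, exchanged by changing the sign of one column. That operation does not affect the condition. It therefore suffices to give one example: the exceptional systems then form a set of lower dimension, for every choice of $p$ columns.

We construct $Z=[z_1,\dots,z_l]$ of rank $d$ with $ZZ^T=0$, such that the $z_jz_j^T$ span a space of dimension $l-1$. For $l=2d$, take $z_j=(1,\tau_j,\dots,\tau_j^{d-1})^T$ with distinct $\tau_j$. By the Vandermonde determinant, the $z_jz_j^T$ satisfy exactly one relation, and all its coefficients are nonzero. Rescaling gives $ZZ^T=0$.

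If $l\le d(d+1)/2$, choose $z$ with $zz^T$ outside the span. The map $Z\mapsto ZZ^T$ is a submersion at matrices of rank $d$. So for small $\eta\ne0$ there is $Z_\eta$ near $Z$ with $Z_\eta Z_\eta^T=-\eta^2zz^T$. Then $[Z_\eta,\eta z]$ works for $l+1$.

The assumed inequality is $k\le d(d+1)/2+1$, so we reach $l=k$. The form $x^Ty$ is nondegenerate on $\ker Z/\operatorname{range}Z^T$, which has dimension $p$. Hence there is $Z'$ with $Z'Z^T=0$ and $Z'Z'^T=-I_p$. The required example is $X=\left[\begin{smallmatrix}I_p&Z'\\0&Z\end{smallmatrix}\right]$. ∎

For passive systems satisfying the hypothesis of (1), Theorem 4.3 consequently describes the spectra of all passive no spill-over updates.

### 4.4. Palindromic systems

Let $L(\lambda)=\lambda^2A+\lambda Q+A^\star$, where $Q=Q^\star$ and $A$ is nonsingular. By [15, Theorem 2.2] (see also [2]), such systems correspond to the triples with

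$$X_L,\ \Gamma\text{ nonsingular},\qquad\Gamma^\star=-\Gamma,\qquad J\Gamma J^\star=\Gamma,\qquad X\Gamma X^\star=0,$$

where $A^{-1}=XJ\Gamma X^\star$. Hence $L(\lambda)^{-1}=X(\lambda I-J)^{-1}\Gamma X^\star$.

Split the spectrum into two disjoint parts, each closed under $\lambda\mapsto1/\bar\lambda$, and under conjugation if $\mathbb K=\mathbb R$. Define normalized updates as before, and put $h_t(\lambda)=\frac{1+\lambda}{1-\lambda}+{\rm i}t$.

**Theorem 4.6.** *Suppose that $L(1)>0$. Let $\tilde\Gamma_1=-\tilde\Gamma_1^\star$ be nonsingular, let $\tilde\Lambda_1\tilde\Gamma_1\tilde\Lambda_1^\star=\tilde\Gamma_1$, and assume that $1$ is not an eigenvalue of $\tilde\Lambda_1$. There is a normalized palindromic update with these data, with $\tilde A$ nonsingular and $\tilde L(1)>0$, if and only if*

$$\nu_+\big(h_t(\tilde\Lambda_1)\tilde\Gamma_1\big)+\nu_+\big(2L(1)^{-1}-Y_1h_t(\Lambda_1)\Gamma_1Y_1^\star\big)\ge n\qquad\text{for all }t\in\mathbb R .$$

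*This holds whenever neither $\Lambda_1$ nor $\tilde\Lambda_1$ has an eigenvalue of modulus one.*

*Proof.* Suppose that $\Gamma^\star=-\Gamma$ is nonsingular, $J\Gamma J^\star=\Gamma$, $I-J$ is nonsingular and $X\Gamma X^\star=0$. Then $H=h_0(J)\Gamma$ is self-adjoint, and

$$XHX^\star=2X(I-J)^{-1}\Gamma X^\star .$$

If this matrix is positive definite, then $\ker X=\operatorname{range}(\Gamma X^\star)$ meets $\ker X(I-J)^{-1}$ only in zero. The matrix with block rows $X$ and $X(I-J)^{-1}$ is therefore nonsingular. Multiplying it by $I-J$ shows that $X_L$ is nonsingular.

So the required update is exactly a solution of $\tilde X\tilde\Gamma\tilde X^\star=0$ and $\tilde Xh_0(\tilde J)\tilde\Gamma\tilde X^\star>0$. Apply Lemma 4.1 with $\delta=-1$ and $m=0$. Condition (b) follows from $L(1)>0$, and condition (c) is the stated inequality.

If $\tilde\Lambda_1$ has no eigenvalue of modulus one, then $h_t(\tilde\Lambda_1)\tilde\Gamma_1$ is nonsingular for all real $t$, so its positive index is $p/2$. The same applies to $\Lambda_1$. The inequality is then the one satisfied by the original system. ∎

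In particular, if $\lambda^{-1}L(\lambda)$ is positive definite on the unit circle, this property can be kept for all such targets off the circle.

## 5. Numerical examples

The examples are real and are computed exactly.

**Example 5.1.** Let

$$M=I_2,\qquad C=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad K=\begin{bmatrix}3&-1\\-1&7\end{bmatrix}.$$

We may take $Y_1=Y_2=I_2$, $\Gamma_1=-\Gamma_2=G$ and

$$\Lambda_1=\begin{bmatrix}-1&3\\-1&-1\end{bmatrix},\qquad\Lambda_2=\begin{bmatrix}-1&2\\-2&-1\end{bmatrix}.$$

We replace $-1\pm\sqrt3\,{\rm i}$ by $-1\pm3{\rm i}$. In the basis where $\tilde Y_1=I_2$, the normalized updates have $\tilde\Gamma_1=G$ and

$$\tilde\Lambda_1=\begin{bmatrix}-1&x\\-9/x&-1\end{bmatrix},\qquad\tilde M^{-1}=\begin{bmatrix}x-2&0\\0&2-9/x\end{bmatrix},\qquad\tilde M^{-1}\tilde C\tilde M^{-1}=\begin{bmatrix}2x-4&5\\5&4-18/x\end{bmatrix}.$$

The update is passive exactly when $x>(77+\sqrt{3625})/16\approx8.58$. The choice $x=3\sqrt3$ keeps the old eigenvectors and a positive definite mass matrix, but gives indefinite damping. The choice $x=9$ gives the passive system

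$$\tilde M=\frac17\begin{bmatrix}1&0\\0&7\end{bmatrix},\qquad\tilde C=\frac17\begin{bmatrix}2&5\\5&14\end{bmatrix},\qquad\tilde K=\frac17\begin{bmatrix}15&5\\5&25\end{bmatrix}.$$

**Example 5.2.** Let

$$M=I_2,\qquad C=\begin{bmatrix}3&2\\2&2\end{bmatrix},\qquad K=\begin{bmatrix}2&2\\2&3\end{bmatrix}.$$

The simple eigenvalue $-1$ has $Y_1=(1,0)^T$ and $\Gamma_1=E=1$. Thus $b(s)=1$ for $s\le-\sqrt2$, and $b(s)=0$ otherwise. By Theorem 4.3, a passive normalized update can move this eigenvalue to $\mu$ exactly when $-\sqrt2<\mu<0$. The updated mass matrix is $\operatorname{diag}(1/(\mu+2),1)$, which is positive definite on the larger range $\mu>-2$.

**Example 5.3.** For real $\beta\ne1$, consider the receptance of McMillan degree four

$$R(\lambda)=\frac{\lambda^2+\beta\lambda+1}{(\lambda^2+\lambda+1)^2},\qquad F(t)=\frac{(2-\beta)(t^2+1)+(4-3\beta)t}{(t^2+t+1)^2}.$$

Condition 2 of Theorem 3.3 holds exactly for $0\le\beta\le2$. Conditions 2 and 3 together hold exactly for $0\le\beta\le8/5$. So for $8/5<\beta\le2$, the response is dissipative but has no model of order two with $M>0$, $C\ge0$, $K>0$.

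## 6. Conclusions

For stable spectral data, passivity is equivalent to the positivity of one quadratic form on a neutral subspace. This yields an exact criterion for passive normalized updating under the sensor condition (4.1). Starting from a passive system, nonreal eigenvalues can be moved to any stable self-conjugate positions, and the possible moves of real eigenvalues are given by (4.4). The necessary conditions extend to all no spill-over updates under the hypothesis of Theorem 4.5; we do not claim this for every system. The results do not address sparsity or the size of the update.

## References

[1] Y.-F. Cai, Y.-C. Kuo, W.-W. Lin, S.-F. Xu, Solutions to a quadratic inverse eigenvalue problem, Linear Algebra Appl. 430 (2009).

[2] Y. Cai, J. Qian, On some inverse eigenvalue problems of quadratic palindromic systems, arXiv:1606.03840.

[3] J. Carvalho, B.N. Datta, W.-W. Lin, C.-S. Wang, Symmetry preserving eigenvalue embedding in finite-element model updating of vibrating structures, J. Sound Vib. 290 (2006).

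[4] D. Chu, M.T. Chu, W.-W. Lin, Quadratic model updating with symmetry, positive definiteness, and no spill-over, SIAM J. Matrix Anal. Appl. 31 (2009).

[5] M.T. Chu, W.-W. Lin, S.-F. Xu, Updating quadratic models with no spillover effect on unmeasured spectral data, Inverse Problems 23 (2007).

[6] M.T. Chu, S.-F. Xu, Spectral decomposition of real symmetric quadratic λ-matrices and its applications, Math. Comp. 78 (2009).

[7] I. Dorschky, T. Reis, M. Voigt, Balanced truncation model reduction for symmetric second order systems: a passivity-based approach, SIAM J. Matrix Anal. Appl. 42 (2021).

[8] P. Finsler, Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, Comment. Math. Helv. 9 (1936/37).

[9] I. Gohberg, P. Lancaster, L. Rodman, Matrix Polynomials, Academic Press, 1982.

[10] Y.-C. Kuo, B.N. Datta, Quadratic model updating with no spill-over and incomplete measured data: existence and computation of solution, Linear Algebra Appl. 436 (2012).

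[11] P. Lancaster, U. Prells, Inverse problems for damped vibrating systems, J. Sound Vib. 283 (2005).

[12] P. Lancaster, L. Rodman, Canonical forms for Hermitian matrix pairs under strict equivalence and congruence, SIAM Rev. 47 (2005); Canonical forms for symmetric/skew-symmetric real matrix pairs under strict equivalence and congruence, Linear Algebra Appl. 406 (2005).

[13] P. Lancaster, I. Zaballa, On the inverse symmetric quadratic eigenvalue problem, SIAM J. Matrix Anal. Appl. 35 (2014).

[14] C.-K. Li, N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, Proc. Amer. Math. Soc. 136 (2008).

[15] K. Zhao, X. Wang, X. Ma, A new approach for the model updating of $(\star,\epsilon)$-palindromic systems with no spill-over, arXiv:2605.00328.
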